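# Stratification without Strata: Low-Discrepancy Sampling that Keeps Every Chernoff Bound of Monte-Carlo Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how evenly $n$ random points can be spread over a domain without weakening the exponential-moment bounds of independent sampling. Stratified sampling preserves these bounds, but in dimension $d$ its mean squared error cannot fall below order $n^{-1-2/d}$, even on linear functions. For every probability space and every bounded kernel, we construct an unbiased, equal-weight scheme with two properties. For every integrand, noisy or not, the Laplace transform of its error is at most that of crude Monte-Carlo with the same budget. On each function in the unit ball of the kernel's Hilbert space, its error is sub-Gaussian at scale $1/n$, with an absolute constant. Its Gibbs sampler mixes in $O(n\log n)$ steps. We then show that domination of crude Monte-Carlo is compatible with the minimax rate, up to logarithms, on Sobolev classes of every integer smoothness.

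## 1. Introduction

This paper is about where to evaluate a noisy function in order to integrate it with a budget of $n$ evaluations. Crude Monte-Carlo draws the points independently. It is slow, but the inequalities of Hoeffding, Bernstein and Cramér control its error without any smoothness assumption. Stratified sampling with proportional allocation keeps these inequalities and removes the variation between strata. It requires committing to one partition.

Carpentier and Munos (2013) postpone this commitment. Their Balanced Sampling Scheme (BSS) gives each stratum of a dyadic hierarchy its share of the points, up to rounding. It resembles a low-discrepancy method, and its variance never exceeds that of crude Monte-Carlo (their Lemma 1). The construction needs any two strata to be nested or disjoint. Low discrepancy in several dimensions, however, means balance on sets that cross each other. Can a scheme be balanced on such a family, or on a whole space of functions, and still lose nothing against independent sampling?

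The usual constructions pay for balance. The variance of Latin hypercubes and scrambled nets can exceed that of crude Monte-Carlo (Owen, 1997; see Owen, 2026, for a survey). Bansal and Jiang (2025) attain the best split of the integrand into a Monte-Carlo part and a quasi-Monte-Carlo part, up to a factor $(\log n)^{O(d)}$. Ezeunala et al. (2026) reduce the number of random inputs that this approach needs. The Gram–Schmidt walk design (Harshaw et al., 2024) has a parameter that trades balance against worst-case inflation. Kernel thinning (Dwivedi and Mackey, 2022) integrates a function of a kernel space with error $O(\sqrt{\log n}/n)$, without dominating independent sampling on all other functions. Rouault et al. (2024) draw the points from a kernel Gibbs measure. They prove improved concentration at the Monte-Carlo rate and leave the mixing time open.

Schemes that keep the Chernoff bounds, such as stratified and determinantal designs (Bardenet and Hardy, 2020), usually owe them to negative dependence. We show below that this property limits the rate.

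**Contributions:**

- We construct a scheme, Kernel Stratified Sampling (KSS), on any probability space. In every exponential moment it is at least as good as crude Monte-Carlo. It also competes with the best control variate in a kernel space, with leading constant one and a penalty that does not depend on $n$ or on the dimension (Theorem 1).
- We show that entropy is sub-additive under KSS for symmetric statistics, and that the Gibbs sampler mixes in $O(n\log n)$ steps (Theorem 2).
- Using KSS as a building block, we obtain schemes that dominate crude Monte-Carlo in the same sense and attain the minimax rate on Sobolev classes up to logarithms (Theorem 3).

Several tools are borrowed. On a finite domain, the generating polynomial of KSS is Lorentzian (Brändén and Huh, 2020; Anari et al., 2019), and polynomials of this type appear in Lee et al. (2025). The case $\theta=0$ of Theorem 1 can be deduced from this through entropic independence (Anari et al., 2022), and the proof of Theorem 2 follows that paper and Cryan et al. (2021). We use a Bochner identity in the manner of Boudou et al. (2006) and Kondratiev et al. (2013). The latter obtain a spectral gap for gases whose pair weight is one minus a positive definite function. What is new here is the bound for $\theta\ne0$, which gives balance and domination together, and its use to repair schemes that do not dominate.

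Section 2 gives the setting and the benchmark. Section 3 describes the scheme, states the results and discusses them. All proofs are in the Supplementary Material.

## 2. Preliminaries

### 2.1 The function

Let $(\mathcal X,\nu)$ be a probability space, and write $\nu(f)=\int f\,d\nu$. An evaluation at $x$ returns $F(x,\epsilon)$, where the noise $\epsilon$ has a law depending on $x$. Given the sampling points, the noises are independent. Write $g(x)$ and $s^2(x)$ for the mean and variance of $F(x,\epsilon)$, and assume $g,s\in L^2(\nu)$.

The target is $\mu=\nu(g)$. From points $X_1,\dots,X_n$ and observations $Y_i=F(X_i,\epsilon_i)$ we form
$$\hat\mu_n=\frac1n\sum_{i=1}^nY_i .$$
We write $(X,Y)$ for a single observation with $X\sim\nu$, and $S_f=\sum_if(X_i)$.

### 2.2 Safe sampling schemes

A *scheme* is an exchangeable law of $(X_1,\dots,X_n)$ under which each $X_i$ has law $\nu$. Points that are built in a fixed order are understood to be shuffled. Under any scheme, $\hat\mu_n$ is unbiased.

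We call a scheme **safe** if
$$\mathbb E\prod_{i=1}^nh(X_i)\le\nu(h)^n\qquad\text{for every measurable }h\ge0.\tag{1}$$
Taking $h(x)=\mathbb E\,e^{tF(x,\epsilon)}$ gives $\mathbb E\,e^{tn\hat\mu_n}\le(\mathbb E\,e^{tY})^n$ for all $F$ and all real $t$. Every bound on $\hat\mu_n$ that Chernoff's method gives for independent points therefore holds unchanged. Expanding at $t=0$ for bounded $F$, and then approximating in $L^2$, gives $\mathbb V(\hat\mu_n)\le\mathbb V(Y)/n$.

### 2.3 Stratified sampling as a point of comparison

Partition $\mathcal X$ into strata $A$ of measure $k_A/n$, and draw $k_A$ independent points in each. This scheme is safe, by the weighted arithmetic-geometric mean inequality:
$$\prod_A\Big(\frac{\nu(h1_A)}{\nu(A)}\Big)^{k_A}\le\nu(h)^n.\tag{2}$$
The BSS is of this form when $n$ is a power of two. In such schemes, as in determinantal ones, the numbers of points in two disjoint sets are negatively correlated. This has a cost.

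**Proposition 1.** *Let $\nu$ be uniform on $[0,1]^d$. Consider a scheme with $\mathrm{Cov}(S_{1_A},S_{1_B})\le0$ for all disjoint $A,B$. Then the coordinate functions $x_1,\dots,x_d$ satisfy*
$$\sum_{j=1}^d\mathbb V\Big(\frac1nS_{x_j}\Big)\ge\frac{(2n)^{-2/d}}{16\,n}.$$

The proof is in Appendix E. For $d\ge3$, no choice of strata gives mean squared error $O(n^{-2})$ on all linear functions.

## 3. Kernel Stratified Sampling

### 3.1 Additional definitions

We replace the partition by a feature map.

**Assumption 1.** *The map $\phi$ is measurable from $\mathcal X$ to a separable real Hilbert space $\mathcal H$, and $|\phi(x)|\le1$ for all $x$.*

The associated kernel is $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$. For instance, $\kappa(x,y)$ may be the proportion of partitions, in a given finite family, that put $x$ and $y$ in the same stratum. Each $\theta\in\mathcal H$ defines a control variate and a residual variance,
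$$u_\theta(x)=\langle\theta,\phi(x)-\nu(\phi)\rangle,\qquad\sigma_\theta^2=\mathbb V\big(Y-u_\theta(X)\big).$$

### 3.2 The sampling scheme

A *Gibbs law* is a law on $\mathcal X^n$ whose density with respect to $\nu^{\otimes n}$ is proportional to
$$\prod_{i=1}^na(x_i)\prod_{i<j}W(x_i,x_j),\qquad W(x,y)=\sqrt{1-\tfrac12\kappa(x,y)},\tag{3}$$
where $\log a$ is bounded. **KSS** is the Gibbs law whose one-point marginal is $\nu$. It does not depend on $F$.

The factors $W$ make similar points repel each other, and the weight $a$ removes the resulting bias. The *Gibbs sampler* for KSS starts from $n$ independent points of law $\nu$ and repeats the following step:

> Choose $i$ uniformly in $\{1,\dots,n\}$. Redraw $X_i$ from the law proportional to $a(x)\prod_{j\ne i}W(x,X_j)\,\nu(dx)$.

### 3.3 Main results

**Theorem 1.** *Under Assumption 1, KSS exists and is unique for every $n\ge2$. For every measurable $h\ge0$ and every $\theta\in\mathcal H$,*
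$$\mathbb E\prod_{i=1}^nh(X_i)\ \le\ e^{13|\theta|^2}\ \nu\big(h\,e^{-u_\theta}\big)^n.\tag{4}$$

The proof is in Appendix A. The choice $\theta=0$ shows that KSS is safe. The choice $h=e^{u_\theta}$ gives $\mathbb E\,e^{S_{u_\theta}}\le e^{13|\theta|^2}$, so the *sum* of the $n$ centred feature vectors is sub-Gaussian with an absolute constant. Other choices combine the two effects.

**Corollary 1.** *Let $v_\theta=\sigma_\theta^2/n+26|\theta|^2/n^2$. Under KSS, for every $F$, $\theta$ and real $t$,*
$$\mathbb E\,e^{tn(\hat\mu_n-\mu)}\le e^{13t^2|\theta|^2}\Big(\mathbb E\,e^{t(Y-u_\theta(X)-\mu)}\Big)^n,\qquad\mathbb E(\hat\mu_n-\mu)^2\le\inf_\theta v_\theta .$$
*If $|Y-u_\theta(X)-\mu|\le b$ almost surely, then with probability at least $1-\delta$,*
$$|\hat\mu_n-\mu|\le\sqrt{2v_\theta\log(2/\delta)}+\frac{b\log(2/\delta)}{3n}.$$

We now return to crossing strata. Let $\nu$ be uniform on $[0,1)^d$ and let $\ell=\lceil\log_2(dn)\rceil$. Let $\mathcal D$ be the family of dyadic boxes whose sides are all at least $2^{-\ell}$. Each point lies in $J=(\ell+1)^d$ of these boxes. Take $\phi=J^{-1/2}(1_A)_{A\in\mathcal D}$, and write $w_A,\mu_A,\sigma_A^2$ for the measure of $A$ and for the mean and variance of $Y$ given $X\in A$.

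**Corollary 2.** *For this feature map the weight $a$ is constant. The scheme is safe and has the following two properties.*

*(i) With the minimum taken over all partitions $\mathcal N$ of the cube into boxes of $\mathcal D$,*
$$\mathbb E(\hat\mu_n-\mu)^2\le\min_{\mathcal N}\Big[\frac1n\sum_{A\in\mathcal N}w_A\sigma_A^2+\frac{26J}{n^2}\sum_{A\in\mathcal N}(\mu_A-\mu)^2\Big].$$

*(ii) With probability at least $1-\delta$, the star discrepancy of the points is at most*
$$\frac1n\Big(1+J\sqrt{52\log(2^{\ell d+1}/\delta)}\Big).$$

Both corollaries are proved in Appendix B. For fixed $d$ and $\delta$, the bound in (ii) is $O((\log n)^{d+1/2}/n)$.

The next result concerns nonlinear statistics and simulation. Write $\mathrm{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$, and let $\mathrm{Ent}_i$ be the same quantity conditionally on all points except $X_i$.

**Theorem 2.** *Under KSS, every symmetric $G>0$ with $\log G$ bounded satisfies*
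$$\mathrm{Ent}(G)\le\sum_{i=1}^n\mathbb E\,\mathrm{Ent}_i(G).$$
*For $0<\eta<1$, the law of the Gibbs sampler is within $\eta$ of KSS in total variation after $\lceil2n\log(n/\eta)\rceil$ steps.*

The proof is in Appendix C.

The term $|\theta|^2/n^2$ cannot be removed under Assumption 1. If $\phi$ takes the values $\pm1$ and $n\nu(\phi=1)\in\mathbb Z+\frac12$, then every scheme has $\mathbb V(S_\phi)\ge1$. For smooth functions on the cube, one can go further.

**Theorem 3.** *For all integers $d,r\ge1$ there is a constant $C$ with the following property. For every $n\ge2$ there is a safe scheme for the uniform measure on $[0,1]^d$ such that, whenever $g$ belongs to the Sobolev space $H^r([0,1]^d)$,*
$$\mathbb E(\hat\mu_n-\mu)^2\le\frac{\nu(s^2)}n+C(\log n)^C\,n^{-1-2r/d}\,\|g\|_{H^r}^2 .$$

The proof is in Appendix D. Without noise, $n^{-1-2r/d}$ is the minimax rate on the unit ball of $H^r$ among all randomised algorithms, including adaptive, weighted and biased ones (Bakhvalov's theorem; see Novak, 1988). Safety therefore costs at most a logarithmic factor at every integer smoothness.

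### 3.4 Discussion

**A stronger notion of safety is impossible:** One might hope to dominate crude Monte-Carlo for every convex loss. The absolute loss alone rules out any variance reduction.

**Proposition 2.** *Let $\nu$ be uniform on $[0,1]^d$. Suppose that, for every bounded noiseless integrand, the mean absolute error of a scheme is at most that of crude Monte-Carlo. Then its points are pairwise independent. In particular, its variance equals that of crude Monte-Carlo on every integrand.*

The proof is in Appendix E.

**Confidence intervals:** The intervals of Hoeffding, Bennett and Bernstein are valid for a single run of a safe scheme, with their usual constants. For $F$ with values in $[0,1]$, inequality (1) also gives $\mathbb E\prod_i(1+\lambda(Y_i-\mu))\le1$ for every fixed $|\lambda|\le1$. Intervals obtained from mixtures of these products are therefore valid too. Under KSS, Theorem 2 gives the bounded differences inequality for symmetric functions of the points, by the usual entropy argument (Boucheron et al., 2013, Chapter 6).

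**The choice of the partition:** Corollary 2 competes with proportional allocation on all dyadic box partitions at once, although they do not belong to a common hierarchy. No partition is selected and no sample is spent on exploration. We do not treat the other question of Carpentier and Munos (2013), which is to learn a non-uniform allocation. A given allocation density $q>0$ is covered by applying Theorem 1 to $q\nu$ and $F/q$.

**Computation:** Theorem 2 counts resampling steps, whose cost depends on $\nu$ and $\kappa$. For the output of the sampler, tail bounds hold up to an additive $\eta$. Without a symmetry such as that of Corollary 2, the weight $a$ must be computed, which on a finite domain is a convex problem. Theorem 3 is an existence result, and its constants are large.

## Conclusion

A sample can be balanced on an arbitrary bounded feature map while keeping every Chernoff bound of independent sampling. The same guarantee is compatible with minimax rates on Sobolev classes, up to logarithms. We leave open whether these logarithms can be removed. We also do not know whether one infinite sequence can be safe and balanced at every sample size, since KSS, unlike the BSS, needs the budget in advance.

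---

# Supplementary Material

We repeatedly use the variational inequality
$$\mathbb E_Q[U]-\mathrm{KL}(Q\|P)\le\log\mathbb E_P\,e^U,\tag{5}$$
in which equality holds when $Q$ is proportional to $e^UP$.

## A. Proof of Theorem 1

In Subsections A.1–A.3, the domain $\mathcal X$ is finite and $\nu$ has full support. For a Gibbs law with an arbitrary weight $a$, write $\pi$ for the one-point marginal. Let $\mathbb E_i$ be the conditional expectation given all points except $X_i$, and let $D_i=I-\mathbb E_i$.

### A.1 An inequality for two points

**Lemma 1.** *Consider a Gibbs law with $n=2$ and a symmetric function $G$. Then $\beta=\mathbb E[D_1G\,D_2G]$ is nonnegative, and*
$$\big(\mathbb E[u_\theta(X_1)D_1G]\big)^2\le13|\theta|^2\beta .$$

**Proof.** Write the law as $Z^{-1}W(x,y)\alpha(x)\alpha(y)$, where $\alpha$ is a probability. Since $W\ge2^{-1/2}$, we have $Z^{-2}\le2$. On functions $v$ with $\pi(v)=0$, define the self-adjoint operator
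$$Mv(x)=-\mathbb E[v(X_2)\mid X_1=x].$$

**Step 1. Expansion of the interaction.** We have $1-\sqrt{1-t/2}=\sum_{j\ge1}b_jt^j$, with
$$b_1=\frac14,\qquad\frac{b_{j+1}}{b_j}=\frac{2j-1}{4j+4}\ge\frac18,\qquad\sum_jb_j=1-2^{-1/2}<0.3 .$$
For a signed measure $\tau$, put $m_j(\tau)=\int\phi^{\otimes j}d\tau$. The bilinear form
$$\mathcal E(\tau,\tau')=\iint(1-W)\,d\tau\,d\tau'=\sum_jb_j\langle m_j(\tau),m_j(\tau')\rangle$$
is positive semi-definite, and $\mathcal E(\alpha,\alpha)=1-Z$.

**Step 2. A lower bound on $M$.** Let $\pi(v)=0$ and $\tau=v\alpha$. The condition $\pi(v)=0$ reads $\tau(\mathcal X)=\mathcal E(\tau,\alpha)$. By Cauchy–Schwarz, $\tau(\mathcal X)^2\le(1-Z)\mathcal E(\tau,\tau)$. Hence
$$\langle v,Mv\rangle_\pi=\frac{\mathcal E(\tau,\tau)-\tau(\mathcal X)^2}Z\ge\mathcal E(\tau,\tau)\ge0.\tag{6}$$
As $\pi(v)=0$, the centring of $u_\theta$ does not affect $\pi(u_\theta v)$. Therefore
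$$Z\pi(u_\theta v)=\langle\theta,m_1(\tau)\rangle-\sum_jb_j\langle\theta\otimes m_j(\alpha),m_{j+1}(\tau)\rangle .$$
We use Cauchy–Schwarz, the bound $|m_j(\alpha)|\le1$ and (6):
$$\pi(u_\theta v)^2\le2|\theta|^2\Big(\frac1{b_1}+\sum_j\frac{b_j^2}{b_{j+1}}\Big)\mathcal E(\tau,\tau)\le13|\theta|^2\langle v,Mv\rangle_\pi.\tag{7}$$
The last step holds because the bracket is at most $4+8\times0.3$.

**Step 3. Conclusion.** We may assume $\mathbb EG=0$. Put $\gamma(x)=\mathbb E[G\mid X_1=x]$ and $v=(I+M)\gamma$. By symmetry, $D_1G=G-\gamma(X_2)$ and $D_2G=G-\gamma(X_1)$. It follows that $\mathbb E[D_1G\mid X_1]=v(X_1)$, and
$$\mathbb E[u_\theta(X_1)D_1G]=\pi(u_\theta v),\qquad\beta=\mathbb EG^2-\langle\gamma,(2I+M)\gamma\rangle_\pi .$$
Expanding $\mathbb E(G-v(X_1)-v(X_2))^2\ge0$ gives
$$\mathbb EG^2\ge4\langle\gamma,v\rangle_\pi-2\langle v,(I-M)v\rangle_\pi .$$
Substituting $v=(I+M)\gamma$, we obtain
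$$\beta\ge\langle\gamma,(M+2M^2+2M^3)\gamma\rangle_\pi=\langle v,Mv\rangle_\pi+\langle\gamma,M^3\gamma\rangle_\pi .$$
By (6), $M$ is positive semi-definite. So $\beta\ge\langle v,Mv\rangle_\pi\ge0$, and (7) finishes the proof. ∎

### A.2 A variance bound that holds for every weight

**Lemma 2.** *For every Gibbs law with $n\ge2$, every $f$ and every $\theta$,*
$$\mathbb V(S_f)\le n\,\mathbb V_\pi(f-u_\theta)+26|\theta|^2 .$$

**Proof.** The operator $\mathcal L=\sum_iD_i$ is a sum of orthogonal projections, and it preserves symmetric functions. Its kernel consists of the constants, because the law has full support. Hence there is a symmetric $G$ with $\mathcal LG=S_f-\mathbb ES_f$.

Put $\beta=\mathbb E[D_1G\,D_2G]$. Since $D_1f(X_j)=0$ for $j\ne1$, the variance has two expressions:
$$\mathbb V(S_f)=\mathbb E[S_f\,\mathcal LG]=n\,\mathbb E[f(X_1)D_1G],$$
$$\mathbb V(S_f)=\mathbb E(\mathcal LG)^2=n\,\mathbb E(D_1G)^2+n(n-1)\beta .$$
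Let $\rho=f-u_\theta-\pi(f-u_\theta)$. Twice the first expression minus the second gives
$$\mathbb V(S_f)=n\,\mathbb E\big[2\rho(X_1)D_1G-(D_1G)^2\big]+2n\,\mathbb E[u_\theta(X_1)D_1G]-n(n-1)\beta .$$
The first term is at most $n\pi(\rho^2)$.

Given $X_3,\dots,X_n$, the pair $(X_1,X_2)$ has a Gibbs law with weight $a(x)\prod_{j\ge3}W(x,X_j)$. Lemma 1 and Jensen's inequality give $\beta\ge0$ and $\mathbb E[u_\theta(X_1)D_1G]\le|\theta|\sqrt{13\beta}$. The last two terms are thus at most
$$2n|\theta|\sqrt{13\beta}-n(n-1)\beta\le\frac{13n}{n-1}|\theta|^2\le26|\theta|^2.\qquad∎$$

### A.3 From variances to exponential moments

**Lemma 3.** *There is a Gibbs law $P$ with marginal $\nu$. If $Q$ is proportional to $e^{S_f}P$ and has marginal $\pi$, then*
$$\mathrm{KL}(Q\|P)\ge n\,\mathrm{KL}(\pi\|\nu)+\frac{n^2}{52}|\pi(\phi)-\nu(\phi)|^2.\tag{8}$$

**Proof.** The Gibbs laws form a finite exponential family. Its parameter is $\log a$ modulo constants, and its statistic is the vector of counts. For a minimal finite exponential family, the mean map is a diffeomorphism onto the relative interior of the convex hull of the statistic (Brown, 1986, Chapter 3). Here this says that each positive probability on $\mathcal X$ is the marginal of exactly one Gibbs law, which depends smoothly on it. In particular, $P$ exists.

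Put $\Delta=\pi-\nu$ and $\pi_t=\nu+t\Delta$. Choose a smooth path $f_t$ with $f_0=0$ such that the law $Q_t$ proportional to $e^{S_{f_t}}P$ has marginal $\pi_t$. Then $Q_1=Q$. Let
$$I(t)=\mathrm{KL}(Q_t\|P)=n\pi_t(f_t)-\log\mathbb E_P\,e^{S_{f_t}} .$$
We have $I'(t)=n\Delta(f_t)$, so $I(0)=I'(0)=0$.

For any function $w$, differentiating $n\pi_t(w)=\mathbb E_{Q_t}S_w$ gives $n\Delta(w)=\mathrm{Cov}_{Q_t}(S_w,S_{\dot f_t})$. Therefore
$$I''(t)=n\Delta(\dot f_t)=\mathbb V_{Q_t}(S_{\dot f_t})\ge2n\Delta(w)-\mathbb V_{Q_t}(S_w).$$
Take $w=\Delta/\pi_t+u_\theta$ with $\theta=n\Delta(\phi)/26$. Lemma 2, applied to $Q_t$, yields
$$I''(t)\ge n\sum_x\frac{\Delta(x)^2}{\pi_t(x)}+\frac{n^2}{26}|\Delta(\phi)|^2 .$$
The sum is the second derivative of $\mathrm{KL}(\pi_t\|\nu)$, whose value and first derivative vanish at $t=0$. Multiplying by $1-t$ and integrating over $[0,1]$ gives (8). ∎

With $Q$ and $\pi$ as in Lemma 3, we get for every $\theta$
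$$\begin{aligned}\log\mathbb E_P\,e^{S_f}&=n\pi(f)-\mathrm{KL}(Q\|P)\\&\le n\big[\pi(f-u_\theta)-\mathrm{KL}(\pi\|\nu)\big]+\Big[n\langle\theta,\Delta(\phi)\rangle-\frac{n^2}{52}|\Delta(\phi)|^2\Big]\\&\le n\log\nu(e^{f-u_\theta})+13|\theta|^2 .\end{aligned}$$
This is (4) for positive $h=e^f$ on a finite domain.

### A.4 General domains

Let $\mathcal G_k$ be increasing finite $\sigma$-algebras that generate $\sigma(\phi)$. The martingale $\phi_k=\mathbb E_\nu[\phi\mid\mathcal G_k]$ converges to $\phi$ almost everywhere. Apply the finite case to the atoms of $\mathcal G_k$ of positive measure, and then draw each point from $\nu$ conditioned on its atom. This gives a Gibbs law $P_k$ for the features $\phi_k$, with marginal $\nu$ and a $\mathcal G_k$-measurable weight $a_k$.

Let $h$ have bounded logarithm. Replacing $h$ by $\mathbb E_\nu[h\mid\mathcal G_k]$ changes neither side of (4) for $P_k$. So $P_k$ satisfies (4) for this $h$, with the features $\phi_k$.

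After rescaling $a_k$, the condition on the marginal reads $a_k(x)=1/A_k(\phi_k(x))$, where
$$A_k(y)=\int\prod_{j=2}^n\sqrt{1-\tfrac12\langle y,\phi_k(x_j)\rangle}\ d\lambda_k(x_2,\dots,x_n)$$
for some probability $\lambda_k$. On the unit ball of $\mathcal H$, the functions $A_k$ are Lipschitz uniformly in $k$, with values in $[(1/2)^{(n-1)/2},(3/2)^{(n-1)/2}]$. The ball is separable, so a subsequence converges pointwise to a function $A$.

Along this subsequence, $a_k\to a=1/A(\phi)$ almost everywhere, and the densities of $P_k$ converge boundedly. The limit is a Gibbs law with marginal $\nu$, and it satisfies (4) whenever $\log h$ is bounded. For general $h\ge0$, apply this to $\min(h,T)+\eta$, then let $\eta\to0$ and $T\to\infty$. We also record that
$$\sup a/\inf a\le3^{(n-1)/2}.\tag{9}$$

Finally, let $P$ and $P'$ be Gibbs laws with weights $a,a'$ and the same marginal. Then
$$\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\mathbb E_PS_{\log(a/a')}-\mathbb E_{P'}S_{\log(a/a')}=0,$$
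which proves uniqueness. ∎

## B. Proofs of the corollaries

**Proof of Corollary 1.** The first inequality is (4) with $h(x)=\mathbb E\,e^{t(F(x,\epsilon)-\mu)}$ and $t\theta$ in place of $\theta$. For bounded $F$, the variance bound follows by expanding at $t=0$. It extends to all square-integrable $F$ by truncation, because each $(X_i,Y_i)$ has the law of $(X,Y)$.

Under the boundedness assumption, Bernstein's estimate for one variable gives, for $|t|<3/b$,
$$\log\mathbb E\,e^{tn(\hat\mu_n-\mu)}\le\frac{t^2n^2v_\theta}{2(1-b|t|/3)} .$$
The stated deviation bound is the standard tail bound for this Laplace transform (Boucheron et al., 2013, Section 2.4). ∎

**Proof of Corollary 2.** Consider the maps that flip a fixed subset of the first $\ell$ binary digits of each coordinate. They preserve $\nu$ and $\kappa$, and they act transitively on the cubes of side $2^{-\ell}$. For constant $a$, the marginal density is constant on each such cube and invariant under these maps. It therefore equals $1$.

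For (i), choose $\theta$ so that $u_\theta=\sum_{A\in\mathcal N}(\mu_A-\mu)1_A$, with $|\theta|^2=J\sum_A(\mu_A-\mu)^2$. Then $\sigma_\theta^2=\sum_Aw_A\sigma_A^2$, and Corollary 1 applies.

For (ii), consider the $2^{\ell d}$ nonempty boxes $B=[0,y)$ with $y$ on the grid of step $2^{-\ell}$. Each is a disjoint union of at most $J$ elements of $\mathcal D$. So $1_B-\nu(B)=u_\theta$ for some $|\theta|\le J$, and (4) gives
$$\mathbb P\big(|S_{1_B}-n\nu(B)|>x\big)\le2e^{-x^2/(52J^2)} .$$
Take a union bound over these boxes. Any other anchored box lies between two grid boxes whose volumes differ by at most $d2^{-\ell}\le1/n$. ∎

## C. Proof of Theorem 2

Let $P$ be KSS. Normalise $\mathbb EG=1$ and put $Q=GP$, which is exchangeable. Let $H_j$ be the relative entropy between the laws of $(X_1,\dots,X_j)$ under $Q$ and under $P$, with $H_0=0$.

Fix $j\le n-2$ and condition on the first $j$ points. Under $P$, the remaining points have a Gibbs law $P'$. Its marginal $\pi$ has a density with respect to $\nu$ that is bounded above and away from zero. By uniqueness, $P'$ is KSS for $\pi$, so it is safe for $\pi$.

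Let $Q'$ be the conditional law under $Q$, and $\pi'$ its marginal. Inequality (5) with $U=S_{\log(d\pi'/d\pi)}$ gives
$$\mathrm{KL}(Q'\|P')\ge(n-j)\,\mathrm{KL}(\pi'\|\pi).$$
Averaging under $Q$ and using the chain rule, we get $H_n-H_j\ge(n-j)(H_{j+1}-H_j)$. Equivalently,
$$H_n-H_{j+1}\ge\frac{n-j-1}{n-j}(H_n-H_j).$$
Iterating over $j=0,\dots,n-2$ gives $H_n-H_{n-1}\ge H_n/n$. This is the first claim, since $\mathrm{Ent}(G)=H_n$ and $\mathbb E\,\mathrm{Ent}_i(G)=H_n-H_{n-1}$.

One step of the sampler maps the density $G$ to $\frac1n\sum_i\mathbb E_iG$, which is again symmetric with bounded logarithm. By convexity, its entropy is at most $H_{n-1}\le(1-1/n)H_n$.

By (9) and $\sup W/\inf W\le\sqrt3$, the density of $P$ varies by a factor at most $3^{3n(n-1)/4}\le e^{n^2}$. The initial relative entropy is thus at most $n^2$, and after $t$ steps it is at most $n^2e^{-t/n}$. Pinsker's inequality concludes the proof. ∎

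## D. Proof of Theorem 3

Following Haber (1969), we place in each small box a random rule that integrates polynomials accurately. The difficulty is to make this rule safe. We first build blocks of points that are nearly exact, and then apply KSS with whole blocks in the role of points.

For a scheme $P_0$ with $m$ points, write $Z(h)=\mathbb E_{P_0}\prod_ih(X_i)$. A *density* is a function $h\ge0$ of integral one. Constants depend only on $d$ and $r$, and "polynomial" means polynomial of degree at most $r$.

### D.1 Repairing a scheme

**Lemma 4.** *Let $\mathcal X$ be finite, let $\nu$ have full support, and let $|\phi|\le1$. Suppose that a scheme $P_0$ with $m$ points satisfies, for every density $h$,*
$$Z(h)\le1+K\,|\nu((h-1)\phi)|^2 .$$
*Then for every integer $L\ge\max(2,52K)$ there is a safe scheme with $Lm$ points that is almost surely a union of $L$ blocks from the support of $P_0$.*

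**Proof.** Let $P$ be KSS with $L$ points on the probability space $(\mathrm{supp}\,P_0,P_0)$, with feature map $\frac1m\sum_i\phi(x_i)$.

Fix $f:\mathcal X\to\mathbb R$. Let $Q$ be proportional to $e^{S_f}P$, where the sum runs over all $Lm$ points. Let $Q_0$ be the law of one block under $Q$, and $\pi$ the law of one point. Put $\Lambda=|\pi(\phi)-\nu(\phi)|^2$.

Lemma 3, applied to blocks, gives
$$\mathrm{KL}(Q\|P)\ge L\,\mathrm{KL}(Q_0\|P_0)+\frac{L^2}{52}\Lambda .$$
Inequality (5) gives
$$\mathrm{KL}(Q_0\|P_0)\ge m\,\mathrm{KL}(\pi\|\nu)-\log Z(\pi/\nu)\ge m\,\mathrm{KL}(\pi\|\nu)-K\Lambda .$$
Since $L\ge52K$, it follows that $\mathrm{KL}(Q\|P)\ge Lm\,\mathrm{KL}(\pi\|\nu)$. Using (5) twice more,
$$\log\mathbb E_P\,e^{S_f}=Lm\,\pi(f)-\mathrm{KL}(Q\|P)\le Lm\log\nu(e^f).\qquad∎$$

### D.2 Nearly exact blocks

**Lemma 5.** *There are $c,C>0$ such that, for all large $m$, there are a scheme with $m$ points on $[0,1]^d$ and a feature map with $|\phi|\le1$ satisfying the following.*

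*(a) Almost surely, $|S_p-m\nu(p)|\le e^{-cm}\|p\|_2$ for all polynomials $p$.*

*(b) For every density $h$, $\ Z(h)\le1+m^C|\nu((h-1)\phi)|^2+e^{-cm}$.*

**Proof.** We lift the cube to a product of spheres, as in Kuperberg (2006). We then condition independent points by means of a local limit estimate, as Kuperberg et al. (2017) do for discrete designs.

**Step 1. The lift.** Let $\omega$ be the uniform law on $\mathcal M=(S^2)^d$. Let $\Pi:\mathcal M\to[0,1]^d$ record the heights of the $d$ components, rescaled to $[0,1]$. By Archimedes' theorem, $\Pi$ maps $\omega$ to $\nu$.

Let $\Psi=(\Psi_1,\dots,\Psi_D)$ be an orthonormal basis of the mean-zero polynomial functions on $\mathcal M$. The group $SO(3)^d$ acts transitively on $\mathcal M$, and it transforms $\Psi$ by orthogonal matrices. In particular, $|\Psi|^2=D$ everywhere. For a density $h$ on $\mathcal M$, put
$$\chi_h(\xi)=\omega\big(h\,e^{i\langle\xi,\Psi\rangle}\big),\qquad\chi=\chi_1 .$$

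The images of the differentials of $\Psi$ span $\mathbb R^D$. Otherwise some nonzero mean-zero combination of the $\Psi_j$ would be constant. Hence the analytic map $(z_1,\dots,z_D)\mapsto\sum_j\Psi(z_j)$ has rank $D$ somewhere, and so almost everywhere. Its law is therefore absolutely continuous, with characteristic function $\chi^D$. It follows that $|\chi(\xi)|<1$ for $\xi\ne0$, and that $|\chi(\xi)|\le1/4$ outside some ball of radius $\xi_0$.

**Step 2. The block.** Put $\varepsilon=\exp(-m/(256(3D+1)))$ and $\mathcal A=\{\xi:\xi_0\le|\xi|\le\varepsilon^{-2}\}$. Let $R\subset\mathcal M^m$ be the event
$$\sup_{\xi\in\mathcal A}\Big|\frac1m\sum_{j=1}^me^{i\langle\xi,\Psi(z_j)\rangle}\Big|\le\frac12 .$$
Both this average and $\chi$ are $\sqrt D$-Lipschitz in $\xi$. Outside $R$, they differ by more than $1/8$ at some point of a fixed $1/(16\sqrt D)$-net of $\mathcal A$. Hoeffding's inequality for the real and imaginary parts gives
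$$\omega^{\otimes m}(R^c)=O(\varepsilon^{-2D}e^{-m/256})=O(\varepsilon^{D+1}).\tag{10}$$

Let $\psi$ be a smooth radial probability density supported in the unit ball of $\mathbb R^D$, and let $\psi_\varepsilon=\varepsilon^{-D}\psi(\cdot/\varepsilon)$. The block is drawn with density proportional to $1_R\,\psi_\varepsilon(S_\Psi)$ with respect to $\omega^{\otimes m}$. We check below that the normalising constant is positive.

This law is exchangeable and invariant under simultaneous rotations, so its marginal is $\omega$. It satisfies $|S_\Psi|\le\varepsilon$. Moreover $Z(h)=A(h)/A(1)$, where
$$A(h)=\mathbb E_h\big[1_R\,\psi_\varepsilon(S_\Psi)\big]$$
and $\mathbb E_h$ refers to $m$ independent points of density $h$.

**Step 3. High frequencies.** Define the real number
$$B(h)=(2\pi)^{-D}\int_{|\xi|\le\xi_0}\hat\psi(\varepsilon\xi)\,\chi_h(\xi)^m\,d\xi .$$
All error terms below are uniform in $h$. There are two cases.

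Suppose first that $|\chi_h(\xi)|>3/4$ for some $\xi\in\mathcal A$. Hoeffding's inequality, applied in the direction of $\chi_h(\xi)$, gives $\mathbb P_h(R)\le e^{-m/32}$. Hence $A(h)=O(\varepsilon^{-D}e^{-m/32})=O(\varepsilon)$.

Suppose now that $|\chi_h|\le3/4$ on $\mathcal A$. Apply Fourier inversion to $\mathbb E_h\psi_\varepsilon(S_\Psi)$. The frequencies in $\mathcal A$ contribute $O(\varepsilon^{-D}(3/4)^m)=O(\varepsilon)$. Those beyond $\varepsilon^{-2}$ contribute $O(\varepsilon)$, because $\hat\psi$ decays faster than any power. Thus
$$A(h)\le\mathbb E_h\psi_\varepsilon(S_\Psi)=B(h)+O(\varepsilon).$$
The density $h=1$ belongs to this second case. Together with (10), this gives $A(1)=B(1)+O(\varepsilon)$.

**Step 4. Low frequencies.** We have $\chi(\xi)=1-|\xi|^2/2+O(|\xi|^3)$ near zero. Hence $|\chi(\xi)|\le e^{-c_0|\xi|^2}$ on the ball of radius $\xi_0$, for some $c_0>0$. Rescaling $\xi$ by $\sqrt m$ and using dominated convergence gives $B(1)\sim(2\pi m)^{-D/2}$. In particular, $A(1)>0$ for large $m$.

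For $w,w_0$ in the closed unit disc,
$$|w^m-w_0^m-mw_0^{m-1}(w-w_0)|\le m^2|w-w_0|^2 .$$
Apply this with $w=\chi_h(\xi)$ and $w_0=\chi(\xi)$. The linear term contributes to $B(h)$ a multiple of $\omega((h-1)b)$, where
$$b(z)=\int_{|\xi|\le\xi_0}\hat\psi(\varepsilon\xi)\,\chi(\xi)^{m-1}e^{i\langle\xi,\Psi(z)\rangle}\,d\xi .$$
The function $b$ is rotation invariant, hence constant, so this contribution vanishes.

Let $\phi_0(z)$ be the function $\xi\mapsto e^{i\langle\xi,\Psi(z)\rangle}$. It is a unit vector in $L^2$ of the uniform probability on $\{|\xi|\le\xi_0\}$, viewed as a real Hilbert space. We have shown that
$$B(h)\le B(1)+O(m^2)\,|\omega((h-1)\phi_0)|^2 .$$
In both cases of Step 3, it follows that
$$Z(h)\le1+O(m^{2+D/2})\,|\omega((h-1)\phi_0)|^2+O(m^{D/2}\varepsilon).$$

**Step 5. Back to the cube.** Map the points by $\Pi$, and let $\phi$ be the conditional mean of $\phi_0$ given $\Pi$. The last inequality, applied to $h\circ\Pi$, gives (b). For a polynomial $p$ on the cube, $p\circ\Pi-\nu(p)=\langle y,\Psi\rangle$ with $|y|\le\|p\|_2$. Together with $|S_\Psi|\le\varepsilon$, this gives (a). ∎

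### D.3 Safe and nearly exact rules

**Lemma 6.** *There are $c',C'>0$ such that, for all large $m$ and every integer $k\ge m^{C'}$, some safe scheme with $k$ points on $[0,1]^d$ satisfies almost surely*
$$\Big|\frac1kS_p-\nu(p)\Big|\le C'e^{-c'm}\|p\|_2\qquad\text{for all polynomials }p.$$

**Proof.** **Step 1. Discretisation.** Take the scheme and the constants of Lemma 5, and put $c'=c/(8d)$. Cut the cube into $N=\lceil e^{c'm}\rceil^d$ equal cubic cells, and record only the cell of each point. This gives a scheme on the finite set of cells.

To the cell $x$ attach the feature $\tilde\phi(x)=2^{-1/2}(\bar\phi(x),e_x)$. Here $\bar\phi(x)$ is the mean of $\phi$ on the cell, and the $e_x$ are orthonormal.

**Step 2. Removing the additive term.** Every density $h\ne1$ on the cells can be written $h=1+tw$, with $t>0$, $\nu(w)=0$ and $|\nu(w\tilde\phi)|=1$. The coordinates $e_x$ ensure that $\|w\|_\infty\le2N$. Put $t_0=e^{-cm/2}$. By Lemma 5(b),
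$$Z(1+tw)\le1+2m^Ct^2+t_0^2\qquad\text{whenever }1+tw\ge0.\tag{11}$$

For large $m$ we have $(2mN)^3t_0\le1$, and in particular $1+t_0w\ge0$. The marginals are $\nu$, so the polynomial $t\mapsto Z(1+tw)$ has no linear term. Let $\zeta$ be its quadratic coefficient. For $0\le t\le t_0$,
$$|Z(1+tw)-1-\zeta t^2|\le\sum_{j\ge3}\frac{(2mNt)^j}{j!}\le(2mNt)^3\le t^2 .$$
Comparing with (11) at $t=t_0$ gives $\zeta\le2m^C+2$. We use this expansion for $t\le t_0$, and (11) for $t>t_0$. In both cases,
$$Z(h)\le1+(2m^C+3)\,|\nu((h-1)\tilde\phi)|^2 .$$

**Step 3. Repair.** For every $L\ge52(2m^C+3)$, Lemma 4 gives a safe scheme with $Lm$ points on the cells. Place each point uniformly and independently in its cell. The resulting scheme on the cube is safe, since $h$ enters only through its cell averages.

Each block lies, point by point, within one cell diameter of a configuration that satisfies Lemma 5(a). Polynomials satisfy $\|\nabla p\|_\infty=O(\|p\|_2)$. This gives the claimed accuracy when $k=Lm$.

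A union of two independent safe schemes is safe. For $C'$ large enough, every $k\ge m^{C'}$ has the form $Lm+L'(m+1)$ with $L,L'\ge52(2(m+1)^C+3)$. Combining the schemes built for $m$ and $m+1$ completes the proof. ∎

### D.4 Error of the final scheme

For bounded $n$, independent points suffice. For large $n$, choose $m$ of order $\log n$ such that $C'e^{-c'm}\le n^{-1/2-r/d}$. Put $k_0=\lceil m^{C'}\rceil$ and $q=\lfloor(n/k_0)^{1/d}\rfloor$.

Distribute $n$ as evenly as possible into $q^d$ integers $k_A\ge k_0$, indexed by $\{1,\dots,q\}^d$. Cut the cube into $q$ slabs along the first coordinate, in proportion to the corresponding sums of the $k_A$. Repeat inside each slab along the other coordinates. This gives boxes $A$ of volume $k_A/n$, whose sides lie between $1/(2q)$ and $2/q$.

In each box, run an independent rescaled copy of the scheme of Lemma 6 with $k_A$ points. By (2), the union is safe.

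Let $p$ be the $L^2$ projection of $g$ onto the functions that are polynomial on each box. The Bramble–Hilbert lemma gives $\|g-p\|_2=O(q^{-r}\|g\|_{H^r})$. Safety then yields
$$\mathbb V\Big(\frac1nS_{g-p}\Big)\le\frac{\|g-p\|_2^2}n=O\big(k_0^{2r/d}\,n^{-1-2r/d}\,\|g\|_{H^r}^2\big).$$
By Lemma 6 and Cauchy–Schwarz over the boxes, almost surely
$$\Big|\frac1nS_p-\nu(p)\Big|\le n^{-1/2-r/d}\|p\|_2\le n^{-1/2-r/d}\|g\|_2 .$$
Finally, $\mathbb E(\hat\mu_n-\mu)^2=\nu(s^2)/n+\mathbb V(S_g/n)$, and $k_0$ is bounded by a power of $\log n$. This proves Theorem 3. ∎

## E. Proofs of the propositions

Write $N_A=S_{1_A}$ for the number of points in $A$.

**Proof of Proposition 1.** Cut the domain into cubes of side $\eta$. For distinct cubes $A,B$, put $\Gamma_{AB}=-\mathrm{Cov}(N_A,N_B)$. Then $0\le\Gamma_{AB}\le\mathbb EN_A\,\mathbb EN_B=n^2\eta^{2d}$.

The counts sum to $n$. Hence every $f$ that is constant on the cubes satisfies
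$$\mathbb V(S_f)=\frac12\sum_{A\ne B}\Gamma_{AB}(f_A-f_B)^2 .$$
For the same reason, and because $N_A^2\ge N_A$,
$$\sum_{A\ne B}\Gamma_{AB}=\sum_A\mathbb V(N_A)\ge n-n^2\eta^d .$$

Let $\rho=\frac12(2n)^{-1/d}$. The pairs of cubes whose centres are within distance $\rho$ contribute at most $n^2(2\rho+\eta)^d$ to this sum, and this bound tends to $n/2$ as $\eta\to0$. Apply the variance formula to the coordinates of the centres, sum over the coordinates, and let $\eta\to0$. We obtain $\sum_j\mathbb V(S_{x_j})\ge n\rho^2/4$, which is the claim. ∎

**Proof of Proposition 2.** Let $A$ and $B$ be disjoint sets of the same measure $p$, and consider the integrand $1_A-1_B$. We have
$$|N_A-N_B|=N_A+N_B-2\min(N_A,N_B).$$
The assumption therefore says that $\mathbb E\min(N_A,N_B)$ is at least its value for independent points. That value is at least the probability, for independent points, that $N_A=N_B=1$, which is $n(n-1)p^2(1-2p)^{n-2}$. Since $\min(N_A,N_B)\le N_AN_B$, we get
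$$\mathbb P(X_1\in A,\ X_2\in B)\ge p^2(1-2p)^{n-2}.$$

Now let $A$ and $B$ be dyadic cubes of the same generation, possibly equal. Subdivide them into smaller cubes, sum the last inequality over pairs of distinct subcubes, and let the size of the subcubes tend to zero. This gives
$$\mathbb P(X_1\in A,\ X_2\in B)\ge\nu(A)\nu(B).$$
Both sides sum to one over all pairs of cubes of that generation, so equality holds for every pair. Hence $X_1$ and $X_2$ are independent. ∎
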